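\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\title{\LARGE\bf Concave Value Function Extensions for Delivery Slot Pricing at Every Arrival Rate and for Any Number of Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function of the dynamic program for pricing delivery slots under multinomial logit demand. Existing theorems on its concave extensibility either assume that each stage problem is jointly concave or call for a sufficiently small arrival rate. We replace these hypotheses by explicit conditions on the data. If the cost is separable and convex, none of the $n$ slots has attraction above $1/(4n)$ and the price range is wide enough, then the value function is concave extensible and submodular. This holds for every $n$, every arrival rate and all capacities, and the price range has to grow only logarithmically with the horizon. Moreover, the opportunity costs at any state define a global supporting hyperplane. Two examples show that the conditions on the cost and on the price range cannot be dropped, however small the arrival rate. Whether the bound on the attractions is needed remains open.
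\end{abstract}

\section{Introduction}
\subsection{Slot Pricing and Concave Value Functions}
An online grocer can steer its customers between delivery time slots by changing the delivery charges as bookings come in \cite{YANG2016,YANG2017}. The best charges solve a dynamic program (DP) whose state lists the orders in every slot. This DP is too large to solve exactly, so it is useful to know which shape an approximation of its value function should have.

Lebedev, Goulart and Margellos \cite{LGM2019} proposed concave extensibility as that shape. Their main theorem rests on \cite[Assumption 3]{LGM2019}: whenever the value function is concave extensible, its one-step expectation is jointly concave extensible in the state and the booking probabilities. They argue that a small arrival rate $\lambda$ ensures this. The sequel \cite[Theorem 2]{LGM2021} asserts concave extensibility for strictly supermodular, convex extensible costs and sufficiently small $\lambda$. As observed in \cite[Section 5]{LGM2020}, this excludes the affine costs used in applications. We show in Section \ref{sec:ex} that a small $\lambda$ does not in fact suffice for either claim.

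The same DP describes the pricing of substitutable products with finite inventories. Dong, Kouvelis and Tian \cite{DONG2009} solved its stage problem; see also \cite{AKCAY2010,LI2011}. For two products, Suh and Aydin \cite{SUH2011} proved that the marginal value of a unit decreases in both stock levels. We know of no valid counterpart for three or more products at a prescribed arrival rate and horizon.

In this paper we prove this monotonicity, together with concave extensibility, for any number of slots and any arrival rate. Our hypotheses can be checked directly from the data. Concave extensibility is not preserved by the Bellman operator, so it cannot serve as an induction hypothesis. We instead find a nonlinear inequality between neighbouring opportunity costs that is preserved. It makes the second differences of the value function diagonally dominant, and we show that this local property yields global supporting hyperplanes. These hyperplanes have the form used by the gradient-bounded DP algorithm of \cite{LGM2020}.

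Section \ref{sec:model} recalls the model. Section \ref{sec:thm} states our assumptions and our main result, Theorem \ref{th:main}, which is proved in Section \ref{sec:proof}. Section \ref{sec:ex} gives an example and two counterexamples, and Section \ref{sec:conc} lists open questions. The lemmata are proved in the Appendix.

\subsection{Notation}
We write $1_{a,s}$ and $1_s$ for unit vectors. Inequalities, minima and maxima of vectors are taken componentwise. The Lambert function $W$ is the inverse of $w\mapsto w\exp(w)$ on $[0,\infty)$. Throughout, $\sigma:=1/4$.

\section{Revenue Management Problem Formulation}\label{sec:model}
We use the model of \cite{LGM2019}.

\subsection{Problem Statement}
There is a finite set $A$ of sub-areas, each with slots $S:=\{1,\dots,n\}$. At each time step $t\in T:=\{1,\dots,\bar t\,\}$ a customer arrives with probability $\lambda\in(0,1]$, and she belongs to sub-area $a$ with probability $\pi(a)$. The state $x$ counts the orders and lies in the box
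\[
X:=\{x\in\mathbb Z^{A\times S}\mid 0\le x\le\bar x\},\qquad \bar x_{a,s}\ge1 .
\]
A pair $(a,s)$ is \emph{open} at $x$ if $x_{a,s}<\bar x_{a,s}$, and \emph{full} otherwise. The business chooses charges $d_{a,s}\in[\underline d,\bar d\,]\cup\{\infty\}$, where $\infty$ withholds the slot and is compulsory for full slots. A customer from sub-area $a$ books slot $s$ with probability
\[
\Pi_{a,s}(d):=\frac{\exp(\beta_c+\beta_s-b\,d_{a,s})}{1+\sum_{k\in S}\exp(\beta_c+\beta_k-b\,d_{a,k})},
\]
where $b>0$ is the price sensitivity ($b=-\beta_d$ in \cite{LGM2019}). An order earns $r$ plus its charge. A delivery cost $C:X\to\mathbb R$ is paid at the end of the horizon.

\subsection{Dynamic Programming Formulation}
The \emph{opportunity costs} of a function $V:X\to\mathbb R$ are $\gamma_{a,s}(x):=V(x)-V(x+1_{a,s})$ for open pairs, and $\gamma_{a,s}(x):=\infty$ for full pairs. The value function is given by $V_{\bar t+1}:=-C$ and $V_t:=\mathcal TV_{t+1}$, where
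\begin{equation}\label{eq:dp}
\mathcal TV(x):=V(x)+\max_d\sum_{(a,s)\text{ open}}\lambda\pi(a)\Pi_{a,s}(d)\,[r+d_{a,s}-\gamma_{a,s}(x)].
\end{equation}
When we consider a single sub-area, we drop the index $a$. For $\nu\in[0,1]$, we denote by $\mathcal T_\nu$ the single-area operator with $\nu$ in place of $\lambda\pi(a)$ and with no bounds on the charges.

\section{Concave Extension Theorem}\label{sec:thm}
We first give the definitions and assumptions. We then state Theorem \ref{th:main} and the two results from which it follows.

\subsection{Definitions}
\begin{definition}[cf.\ \cite{MUROTA2001}]
A function $V:X\to\mathbb R$ is \emph{concave extensible} if $V(x)\ge\sum_q\mu_qV(q)$ whenever $x\in X$ is a convex combination $\sum_q\mu_qq$ of points $q\in X$. It is \emph{submodular} if $V(\max(x,y))+V(\min(x,y))\le V(x)+V(y)$ for all $x,y\in X$.
\end{definition}
Thus $V$ is concave extensible exactly when it agrees on $X$ with its concave closure, which is a finite, continuous, concave function on the convex hull of $X$. The next two definitions concern a single sub-area.

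\begin{definition}\label{de:dom}
A function $V$ is \emph{diagonally dominant} if every $\gamma_s$ is non-decreasing in $x$ and, for all $x$ and all distinct slots $i,k$ open at $x$,
\begin{equation}\label{eq:dom}
\gamma_k(x+1_i)-\gamma_k(x)\le\frac{\gamma_i(x+1_i)-\gamma_i(x)}{n+1}.
\end{equation}
\end{definition}

Let $\zeta_s(\gamma):=\exp(\beta_c+\beta_s-1+b(r-\gamma))$. We call $z_s(x):=\zeta_s(\gamma_s(x))$ the \emph{attraction} of slot $s$. It equals the odds of booking $s$ against leaving when the margin $r+d_s-\gamma_s(x)$ is $1/b$, and it vanishes when $s$ is full. For slots $i,l$ open at $x$, possibly equal, we set
\begin{equation}\label{eq:R}
R_{il}(x):=\frac{z_l(x+1_i)}{z_l(x)},\qquad \rho_i(x):=\frac{\sigma+z_i(x+1_i)}{\sigma+z_i(x)}.
\end{equation}
Mixed second differences are symmetric, so $R_{il}=R_{li}$.

\begin{definition}
A function $V$ is \emph{regular} if, at every state and for all open slots $i,k,l$ with $k\ne i$,
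\[
\text{(R1)}\ \ z_i\le\frac1{4n},\qquad\text{(R2)}\ \ R_{il}\le1,\qquad\text{(R3)}\ \ R_{ik}\ge\rho_i .
\]
\end{definition}
By (R2), an order in slot $i$ raises no attraction. Condition (R3) bounds its effect on the other slots by its effect on slot $i$ itself.

\subsection{Assumptions}
\begin{assumption}\label{as:cost}
The cost is $C(x)=\sum_{a,s}C_{a,s}(x_{a,s})$, where each $C_{a,s}$ has non-decreasing increments. We denote its first and last increments by $\underline c_{a,s}$ and $\bar c_{a,s}$.
\end{assumption}
\begin{assumption}\label{as:attr}
For all $(a,s)$, we have $\zeta_s(\underline c_{a,s})\le1/(4n)$.
\end{assumption}
\begin{assumption}\label{as:price}
For all $(a,s)$, we have
\[
\underline d\le\underline c_{a,s}-r+\frac1b,\qquad
b\,\bar d\ge\beta_c+\beta_s+\frac14+\ln\Big(\frac1{\zeta_s(\bar c_{a,s})}+3\lambda\bar t\Big).
\]
\end{assumption}
Assumption \ref{as:cost} covers the affine costs of \cite{YANG2017}. Assumption \ref{as:price} ensures that the price bounds never bind, and it is void if prices are unrestricted. Assumption \ref{as:attr} limits the substitution between slots and involves neither $\lambda$, $\bar t$ nor $\bar x$. It is a real restriction: with equally attractive slots, it allows an arriving customer to book with probability up to $W(1/4)/(1+W(1/4))\approx0.17$ at the optimal charges.

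\subsection{Statement of Main Results}
\begin{theorem}\label{th:main}
Under Assumptions \ref{as:cost}, \ref{as:attr} and \ref{as:price}, $V_t$ is finite-valued, submodular and concave extensible for all $t\in T$. Moreover, it is a sum of diagonally dominant functions, one for each sub-area, and its opportunity costs satisfy
\begin{equation}\label{eq:cut}
V_t(x')\le V_t(x)-\sum_{(a,s)\text{ open at }x}\gamma_{a,s}(x)\,(x'_{a,s}-x_{a,s})
\end{equation}
for all $x,x'\in X$ such that every pair that is full at $x$ is full at $x'$.
\end{theorem}

The proof combines the following two single-area results.

\begin{theorem}\label{th:cut}
Every diagonally dominant function satisfies \eqref{eq:cut} and is submodular and concave extensible.
\end{theorem}
\begin{proposition}\label{pr:step}
If $V$ is regular, then $\mathcal T_\nu V$ is regular for every $\nu\in[0,1]$.
\end{proposition}

\begin{remark}
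For quadratic functions, diagonal dominance is a classical criterion for discrete convexity \cite{FAVATI1990}. In Theorem \ref{th:cut} the second differences may vary from state to state. Concavity and submodularity alone do not give \eqref{eq:cut}, as $V(x)=-(x_1+2x_2)^2$ and $x'=x+(-2,1)$ show.
\end{remark}

\section{Supporting Hyperplanes and Regularity Preservation}\label{sec:proof}
\subsection{Proof of Theorem \ref{th:cut}}
On a box, submodularity follows from the monotonicity of the opportunity costs. To prove \eqref{eq:cut}, fix $x$ and $x'$, put $\delta:=1/(n+1)$ and define
\[
F(y):=V(y)-V(x)+\sum_{s\text{ open at }x}\gamma_s(x)(y_s-x_s),\qquad g_s(y):=\gamma_s(x)-\gamma_s(y),
\]
the latter for $s$ open at $x$. Then $g_s(y)=F(y+1_s)-F(y)$ is non-increasing in $y$ and vanishes at $x$. We must show that $F(x')\le0$. Summing \eqref{eq:dom} along a line gives
\begin{equation}\label{eq:tele}
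g_k(y)-g_k(y+j1_i)\le\delta\,[g_i(y)-g_i(y+j1_i)]
\end{equation}
for $j\ge0$ and distinct slots $i,k$ that are open at $x$ and at $y+j1_i$.

Let $I:=\{s\mid x'_s>x_s\}$, $K:=\{s\mid x'_s<x_s\}$ and $\underline x:=\min(x,x')$. All slots in $I\cup K$ are open at $x$. For $\underline x\le y\le x$ and $i\in I$, define
\[
J_i(y):=\max_{0\le j\le\bar x_i-x_i}\,[F(y+j1_i)-F(y)],\qquad\Psi(y):=F(y)+\sum_{i\in I}J_i(y).
\]
Submodularity gives $F(x')\le\Psi(\underline x)$, and we have $\Psi(x)=0$. It therefore suffices to find, for each such $y\ne x$, a slot $k$ with $y_k<x_k$ and $\Psi(y)\le\Psi(y+1_k)$.

Among the slots with $y_k<x_k$, choose one that maximises $g_k(y)\ge0$. Move from $y$ to $x$ by raising these coordinates one after another. While coordinate $l$ is raised, $g_l$ falls by at most $g_l(y)\le g_k(y)$. Hence \eqref{eq:tele} yields
\begin{equation}\label{eq:gi}
0\le g_i(y)\le p\,g_k(y)\quad\text{for all }i\in I,\qquad p:=\delta|K|.
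\end{equation}

Fix $i\in I$ and let $j$ attain $J_i(y)$. Suppose that $j\ge1$ and put $y':=y+(j-1)1_i$, so that $g_i(y')\ge0$. Define
\[
\tau:=g_k(y')-g_k(y'+1_i)=g_i(y')-g_i(y'+1_k).
\]
Using the same $j$ in $J_i(y+1_k)$ and then \eqref{eq:tele}, we obtain
\[
J_i(y)-J_i(y+1_k)\le g_k(y)-g_k(y+j1_i)\le\delta g_i(y)+\tau.
\]
Since $g_k(y+1_k)\ge0$ and $g_i(y'+1_k)\ge-\tau$, \eqref{eq:tele} also gives
\[
g_k(y'+1_k)\ge g_k(y+1_k)-\delta\,[g_i(y+1_k)-g_i(y'+1_k)]\ge-\delta\,[g_i(y)+\tau].
\]
By \eqref{eq:dom} with $i$ and $k$ exchanged,
\[
\tau\le\delta\,[g_k(y')-g_k(y'+1_k)]\le\delta g_k(y)+\delta^2g_i(y)+\delta^2\tau .
\]
We solve for $\tau$ and use \eqref{eq:gi} to find
\[
J_i(y)-J_i(y+1_k)\le\frac{\delta\,[1+(1+\delta)p]}{1-\delta^2}\,g_k(y).
\]
This also holds if $j=0$, because the left-hand side is then non-positive. Now $\delta|I|\le1-\delta-p$, and
\[
(1-\delta-p)[1+(1+\delta)p]=1-\delta-\delta^2p-(1+\delta)p^2\le1-\delta^2 .
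\]
Summing over $I$ gives $\sum_i[J_i(y)-J_i(y+1_k)]\le g_k(y)$, that is, $\Psi(y)\le\Psi(y+1_k)$. This proves \eqref{eq:cut}.

Finally, let $x=\sum_q\mu_qq$ with all $\mu_q>0$. A slot that is full at $x$ is full at every $q$. Averaging \eqref{eq:cut} over $x'=q$ gives $\sum_q\mu_qV(q)\le V(x)$.\qed

\subsection{Preserving Regularity}
\subsubsection{Change of Variables}
We rewrite the single-area DP in terms of the attractions. Let $Z:=\sum_sz_s$ and $w:=W(Z)$. The first lemma is known \cite{DONG2009,LI2011}.

\begin{lemma}\label{le:stage}
We have $\mathcal T_\nu V=V+\nu w/b$. The maximum is attained by the charges $d_s=(\beta_c+\beta_s+w-\ln z_s)/b$ for the open slots $s$.
\end{lemma}

The second lemma lets us deduce inequalities between values of $W$ from inequalities between products.

\begin{lemma}\label{le:W}
(a) The function $W$ is increasing and $1$-Lipschitz, $W(y)-W(y')\le\ln(y/y')$ for $y\ge y'>0$, and $\exp(\nu W)$ is concave for $\nu\in[0,1]$.

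(b) For $h\in\{1/2,3/4\}$, the function $f_h(s):=W(\exp(s)-h)$ is strictly increasing and $1$-Lipschitz on $[\ln h,\infty)$. Moreover, $f_{1/2}$ is convex, and $f_{3/4}$ is concave on $[\ln(3/4),0]$.
\end{lemma}

From now on we fix a state $x$ and omit it. Slot superscripts denote shifts of the state, as in $z_l^i=z_l(x+1_i)$ and $Z^{ik}=Z(x+1_i+1_k)$. Sums run over the slots open at $x$. If slot $l$ is full at $x+1_l$, then $z_l^l=R_{ll}=0$, and a product with such a factor is read as zero even if its other factors are undefined.

For distinct open slots $i,k$, the symmetry of $R$ gives
\begin{equation}\label{eq:Zik}
Z^i=\sum_lz_lR_{il},\qquad R_{ik}Z^{ik}=\sum_lz_lR_{il}R_{kl}R_{ik}^l .
\end{equation}
For the second identity, note that $z_l^{ik}=z_lR_{il}R_{kl}^i$ and that $R_{ik}R_{kl}^i$ and $R_{kl}R_{ik}^l$ both equal $z_k^{il}/z_k$.

Put $E_{il}:=1-R_{il}$, $\alpha_i:=1-\rho_i$ and $\Delta_i:=Z-Z^i=\sum_lz_lE_{il}$. If $V$ is regular, then $Z\le1/4$, $Z$ is non-increasing in the state, and
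\begin{equation}\label{eq:E}
z_iE_{ii}=(\sigma+z_i)\alpha_i\ge0,\qquad0\le E_{il}\le\alpha_i\quad(l\ne i).
\end{equation}
Consequently,
\begin{equation}\label{eq:Delta}
\sigma\alpha_i+\sum_{l\ne i}z_lE_{il}\le\Delta_i\le(\sigma+Z)\alpha_i\le\alpha_i/2 .
\end{equation}
The next lemma is the main estimate.

\begin{lemma}\label{le:key}
Let $V$ be regular and let $i\ne k$ be open at $x$. Define
\[
\eps:=\frac{z_i}{\sigma+z_i},\quad \omega:=\frac{R_{ik}}{\rho_i}-1\ge0,\quad G:=(Z+\half)^{1-\eps}(Z^i+\half)^{\eps},\quad Y:=\frac{\sigma Z^i+z_i^iZ^{ii}}{\sigma+z_i^i}.
\]
Then
\begin{align}
(1+\omega)\,G&\ge Z^k+\half,\label{eq:key1}\\
(1+\omega)\,G\,(Z^{ik}+\half)&\ge(Z^k+\half)(Y+\half).\label{eq:key2}
\end{align}
\end{lemma}

\subsubsection{Proof of Proposition \ref{pr:step}}
A hat marks quantities that belong to $\mathcal T_\nu V$. By Lemma \ref{le:stage}, for open slots $i\ne k$,
\begin{equation}\label{eq:upd}
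\hat z_i=z_i\,e^{-\nu(w-w^i)},\qquad\hat R_{ik}=R_{ik}\,e^{\nu(w+w^{ik}-w^i-w^k)}.
\end{equation}

\emph{Condition (R1).} As $w^i\le w$, we have $\hat z_i\le z_i$ at every state.

\emph{Condition (R2) for equal slots.} If $i$ is full at $x+1_i$, there is nothing to prove. Otherwise $R_{il}\ge\rho_i\ge R_{ii}>0$ for $l\ne i$, so $Z^i\ge R_{ii}Z$. Lemma \ref{le:W}(a) gives $w-w^i\le-\ln R_{ii}$. Hence $\hat z_i\ge z_iR_{ii}=z_i^i\ge\hat z_i^i$.

\emph{Condition (R2) for distinct slots $i,k$.} Let $L$ be the set of the other open slots, and put
\[
M:=\sum_{l\in L}z_lE_{il}E_{kl},\qquad M_i:=\sum_{l\in L}z_lE_{il},\qquad M_k:=\sum_{l\in L}z_lE_{kl}.
\]
By \eqref{eq:E}, $M\le\alpha_kM_i$ and $M\le\alpha_iM_k$. By \eqref{eq:Delta} and the inequality of arithmetic and geometric means,
\[
\Delta_i\Delta_k\ge(\sigma\alpha_i+M_i)(\sigma\alpha_k+M_k)\ge4\sigma\sqrt{\alpha_iM_i\alpha_kM_k}\ge M .
\]
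We apply \eqref{eq:Zik} with $R_{ik}^l\le1$, and then use $z_i+z_k\le1/4$ and $Z+3/4\le1$:
\begin{align*}
R_{ik}(Z^{ik}+\tfrac34)&\le Z+\tfrac34-\Delta_i-\Delta_k+M-E_{ik}\big(\tfrac34-z_iE_{ii}-z_kE_{kk}\big)\\
&\le Z+\tfrac34-\Delta_i-\Delta_k+\frac{\Delta_i\Delta_k}{Z+\frac34}=\frac{(Z^i+\frac34)(Z^k+\frac34)}{Z+\frac34}.
\end{align*}
Let $s_1,s_2,s_3,s_4$ be the logarithms of $Z+\frac34$, $Z^i+\frac34$, $Z^k+\frac34$ and $Z^{ik}+\frac34$. Then $s_4\le s_2\le s_1\le0$ and $s_1+s_4-s_2\le s_3-\ln R_{ik}$. For $f=f_{3/4}$, Lemma \ref{le:W}(b) yields
\[
w+w^{ik}=f(s_1)+f(s_4)\le f(s_2)+f(s_1+s_4-s_2)\le w^i+w^k-\ln R_{ik}.
\]
Therefore $\ln\hat R_{ik}\le(1-\nu)\ln R_{ik}\le0$.

\emph{Condition (R3).} By \eqref{eq:upd},
\[
\hat\rho_i=e^{\nu(w-w^i)}\,\frac{\sigma e^{\nu w^i}+z_i^ie^{\nu w^{ii}}}{\sigma e^{\nu w}+z_ie^{\nu w^i}}.
\]
We use the notation of Lemma \ref{le:key}. Since $\exp(\nu W)$ is concave, the numerator is at most $(\sigma+z_i^i)\exp(\nu W(Y))$. Since $\exp$ is convex, the denominator is at least $(\sigma+z_i)\exp(\nu[(1-\eps)w+\eps w^i])$. As $\ln(1+\omega)\ge\nu\ln(1+\omega)$, it follows that
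\begin{equation}\label{eq:R3}
\ln(\hat R_{ik}/\hat\rho_i)\ge\nu\big[\ln(1+\omega)+(1-\eps)w+\eps w^i+w^{ik}-w^k-W(Y)\big].
\end{equation}
Now let $f=f_{1/2}$, and let $s_1,s_2,s_3,s_4$ be the logarithms of $(1+\omega)G$, $Z^k+\half$, $Y+\half$ and $Z^{ik}+\half$. Because $f$ is convex and $1$-Lipschitz,
\[
\ln(1+\omega)+(1-\eps)w+\eps w^i\ge\ln(1+\omega)+f(\ln G)\ge f(s_1).
\]
We have $s_4\le s_2\le s_1$ by \eqref{eq:key1}, and $s_1+s_4-s_2\ge s_3$ by \eqref{eq:key2}. Convexity and monotonicity give
\[
f(s_1)+f(s_4)\ge f(s_2)+f(s_1+s_4-s_2)\ge f(s_2)+f(s_3)=w^k+W(Y).
\]
As $f(s_4)=w^{ik}$, the bracket in \eqref{eq:R3} is non-negative.\qed

\subsubsection{Proof of Theorem \ref{th:main}}
We first ignore the price bounds. If $V$ is a sum over sub-areas, the maximisation in \eqref{eq:dp} splits by sub-area. By Assumption \ref{as:cost} and induction, $V_t=\sum_aV_{t,a}$ with $V_{t,a}=\mathcal T_{\lambda\pi(a)}V_{t+1,a}$. These functions are finite by Lemma \ref{le:stage}.

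For the terminal function $V_{\bar t+1,a}$, Assumption \ref{as:cost} gives $R_{ii}\le1$, hence $\rho_i\le1$, and $R_{ik}=1$ for $k\ne i$. Assumption \ref{as:attr} gives (R1). By Proposition \ref{pr:step}, every $V_{t,a}$ is regular.

On $(0,1/(4n)]$, the derivative of $\ln(\sigma+z)$ with respect to $\ln z$ is $z/(\sigma+z)\le1/(n+1)$. Thus (R3) implies
\[
b\,(\gamma_k^i-\gamma_k)=-\ln R_{ik}\le\ln\frac{\sigma+z_i}{\sigma+z_i^i}\le\frac{\ln z_i-\ln z_i^i}{n+1}=\frac{b\,(\gamma_i^i-\gamma_i)}{n+1}.
\]
Together with (R2), this shows that $V_{t,a}$ is diagonally dominant. Theorem \ref{th:cut} applies, and its conclusions pass to the sum over $a$.

It remains to check that the charges of Lemma \ref{le:stage} lie in $[\underline d,\bar d\,]$. By backward induction, the bounds then leave the value function unchanged. Let $s$ be open. At every time step $z_s\le\zeta_s(\underline c_{a,s})$ and $w\ge0$, so $d_s\ge\underline c_{a,s}-r+1/b\ge\underline d$. For the upper bound, \eqref{eq:E} and \eqref{eq:Delta} give $w-w^s\le\Delta_s\le\alpha_s/2\le2z_s$. Since $e^y\le1+3y/2$ on $[0,1/2]$, \eqref{eq:upd} yields $1/\hat z_s\le1/z_s+3\lambda$. Hence $1/z_s\le1/\zeta_s(\bar c_{a,s})+3\lambda\bar t$ at every time step. With $w\le1/4$, Assumption \ref{as:price} gives $d_s\le\bar d$.\qed

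\begin{remark}
The proof allows $\lambda$ and $\pi$ to vary with time. With unrestricted prices, it also applies to every cost for which $-C$ is a sum of regular functions, one for each sub-area. Such a cost need not be separable across slots.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
Consider one sub-area with $17$ slots of capacity $6$, and let $\lambda=0.5$, $\bar t=10^4$, $b=r=1$, $\beta_c+\beta_s=-3.25$, $C(x)=\sum_sx_s$ and $[\underline d,\bar d\,]=[0,7]$. Assumption \ref{as:attr} holds because $e^{-4.25}<1/68$. Assumption \ref{as:price} holds whenever $\underline d\le1$ and $\bar d\ge6.63$. Theorem \ref{th:main} thus certifies concave extensibility on $7^{17}$ states at every time step.

The next two examples have one sub-area and two slots. The first shows that Assumption \ref{as:cost} cannot be weakened to concave extensibility of $-C$.

\begin{proposition}\label{pr:ex1}
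Let $\bar x_1\ge3$, $\kappa>0$ and $C(x)=\kappa(x_1x_2+\bar x_1x_2^2)$. Then $-C$ is concave extensible and $C$ is strictly supermodular. For any choice parameters and any sufficiently wide price range, there is no $\lambda>0$ for which $V_{\bar t}$ is concave extensible.
\end{proposition}
\begin{proof}
The mixed second difference of $C$ is $\kappa>0$. For $x,y\in X$,
\[
C(y)-C(x)-\nabla C(x)^\intercal(y-x)=\kappa\big[(y_1-x_1)(y_2-x_2)+\bar x_1(y_2-x_2)^2\big]\ge0,
\]
because $|y_1-x_1|\le\bar x_1$ and $y_2-x_2$ is an integer. So $-C$ is concave extensible. Let the price range contain the finitely many charges that Lemma \ref{le:stage} gives for $V=-C$; these do not depend on $\lambda$. For $j=0,1,2$ we then have
\[
V_{\bar t}(j,0)=\frac\lambda b\,f_{1/2}\Big(\ln\big[\half+\zeta_1(0)+\zeta_2(\kappa\bar x_1)e^{-b\kappa j}\big]\Big).
\]
The logarithm is strictly convex in $j$. By Lemma \ref{le:W}(b), so is $V_{\bar t}(j,0)$.
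\end{proof}

For large $\bar d$, this example satisfies Assumptions 1 and 2 of \cite{LGM2019}. Hence Assumption 3 of that paper can neither be omitted nor be secured by reducing $\lambda$. The example also meets every hypothesis of \cite[Theorem 2]{LGM2021} as stated in the preprint version, so that statement needs a further hypothesis.

The second example shows that a binding price cap can destroy concave extensibility even with zero cost, and by an unbounded amount. It satisfies all our assumptions except the bound on $\bar d$.

\begin{proposition}\label{pr:ex2}
Let $C=0$, $r=0$, $b=1$, $\underline d\le\bar d=1$, $\exp(\beta_c+\beta_s-1)=1/8$ and $\bar x=(\bar t,\bar t\,)$. For every $\lambda\in(0,1]$ there is a $c>0$ such that, for all large $\bar t$, the concave closure of $V_1$ exceeds $V_1$ by at least $c\sqrt{\bar t}$ at some state.
\end{proposition}
\begin{proof}
Opportunity costs are non-negative, because spare capacity can be withheld. Let $h\ge0$ be the maximum of $\sum_s\Pi_s(d)(d_s-\gamma_s)$. At a maximiser, the derivative with respect to a finite charge $d_s$ is $\Pi_s(1-d_s+\gamma_s+h)$, which is positive if $d_s<1$. So every offered slot costs $1$, and $V_1$ is the largest expected number of orders.

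We realise the choices as follows. Each customer books slot 2 with her logit probability. If she does not, she tosses the next coin in an independent sequence with success probability $1/9$. She books slot 1 if the toss succeeds and the slot is offered. Let $H_m$ be the number of successes in the first $m$ tosses, with $H_m=0$ for $m\le0$, and let $N$ be the number of arrivals.

Let the spare capacities be $(y_1,y_2)=\bar x-x$. If $J\le y_2$ customers book slot 2, the number of orders is at most
\[
J+\min(y_1,H_{N-J})\le y_2+\min(y_1,H_{N-y_2}).
\]
The policy that offers all open slots attains this bound whenever slot 2 fills up. Under that policy, slot 2 is booked with probability at least $\lambda/10$ per step while it is open. For $y_2\le0.09\lambda\bar t$, it therefore fails to fill up with exponentially small probability, and
\[
V_1(x)=y_2+\mathbb E\min(y_1,H_{N-y_2})+o(1).
\]
Put $j:=\lfloor\lambda\bar t/200\rfloor$ and take the three equally spaced states with $y_1=\lfloor\lambda\bar t/9\rfloor-ij$ and $y_2=9ij$, $i=0,1,2$. By the central limit theorem for $N$ and for the coins, $(H_{N-y_2}-y_1)/\sqrt{\bar t}$ converges to a centred normal law with variance $\varsigma_i^2=\lambda(9-\lambda-0.36\,i)/81$. Its second moment is bounded, so
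\[
V_1(x)=y_1+y_2-\varsigma_i\sqrt{\bar t/(2\pi)}+o(\sqrt{\bar t}\,).
\]
The claim follows, since $y_1+y_2$ is affine in $i$ and $2\varsigma_1>\varsigma_0+\varsigma_2$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
We have given explicit conditions under which the value function of the slot pricing problem is concave extensible and submodular, for any number of slots and any arrival rate. Under these conditions the opportunity costs define supporting hyperplanes, which justifies approximating the value function by minima of affine functions. Coupled costs and binding price caps can each destroy concave extensibility.

We have not shown that Assumption \ref{as:attr} is necessary, and we know of no counterexample under Assumptions \ref{as:cost} and \ref{as:price} alone. Removing it would cover businesses in which most visitors place an order. A second question is whether the approximate value functions generated by the algorithm of \cite{LGM2020} can be kept regular, since Theorem \ref{th:main} concerns only the exact one.

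\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{le:stage}]
Put $v_s:=\exp(\beta_c+\beta_s-bd_s)$, so that $b(r+d_s-\gamma_s)=1+\ln(z_s/v_s)$. The inequality $b\sum_s\Pi_s(r+d_s-\gamma_s)\le w$ is then equivalent to
\[
\sum_sv_s\,[1-w+\ln(z_s/v_s)]\le w .
\]
The left-hand side is largest at $v_s=z_se^{-w}$, where it equals $Ze^{-w}=w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:W}]
We have $W'(y)=1/(y+e^{W(y)})\le\min(1,1/y)$. The derivative $1/(1+W)$ of $e^W$ is decreasing, so $e^W$ and its power $e^{\nu W}$ are concave. This proves (a).

For (b), put $y=e^s-h$ and $w=W(y)$. Then $f_h'(s)=(y+h)/(y+e^w)\in(0,1]$. The derivative of this ratio with respect to $y$ is
\[
\frac{e^w-h(2+w)}{(1+w)(y+e^w)^2}.
\]
It is non-negative for $h=1/2$. For $h=3/4$ and $y\le1/4$ it is negative, because $e^w\le e^{1/4}<3/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Write $\alpha:=\alpha_i$, $\rho:=\rho_i$ and $B:=Z+\half$. Two slots are open, so $n\ge2$ and every attraction is at most $1/8$. Moreover,
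\begin{equation}\label{eq:basic}
\alpha=\eps E_{ii}\le\eps\le\frac1{n+1}\le\frac13,\qquad\half\le G\le B\le\tfrac34,\qquad\alpha_k\ge E_{ik}=\alpha-\rho\omega\ge\alpha-\omega .
\end{equation}

\emph{Step 1: proof of \eqref{eq:key1}.} Let $U:=B-\eps\Delta_i$ and $\xi:=\Delta_i/B$. By \eqref{eq:Delta}, $\xi\le2\alpha/3\le2\eps/3$, so $\eps/(1-\xi)\le3/(3n+1)$. The binomial series and $\Delta_i\le\alpha/2$ give
\begin{equation}\label{eq:gap}
0\le U-G=B\,[1-\eps\xi-(1-\xi)^\eps]\le\frac{B\eps(1-\eps)\xi^2}{2(1-\xi)}\le\frac{3(1-\eps)\alpha^2}{8(3n+1)B}.
\end{equation}
Hence $B-G=\eps\Delta_i+(U-G)\le\alpha/6+\alpha/28\le\alpha/4$. By \eqref{eq:Delta} and \eqref{eq:basic},
\[
Z^k+\half\le B-\alpha_k/4\le G+\omega/4\le(1+\omega)G .
\]

\emph{Step 2: rewriting \eqref{eq:key2}.} For each slot $l$ open at $x$, define
\[
u_l:=z_l\,\frac{\sigma+z_i^l}{\sigma+z_i}=z_l(1-\eps E_{il}),\qquad v_l:=z_l^i\,\frac{\sigma+z_i^{il}}{\sigma+z_i^i},\qquad q_l:=\frac{z_l^k}{u_l}=\frac{R_{kl}}{1-\eps E_{il}}.
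\]
We add an index $0$ with $u_0=v_0=\half$ and $q_0=1$, and include it in the unrestricted sums below. The symmetry of $R$ at $x+1_i$ gives $z_l^iz_i^{il}=z_i^iz_l^{ii}$. Therefore
\[
\sum u_l=U,\qquad\sum v_l=Y+\half,\qquad\sum u_lq_l=Z^k+\half .
\]
For $l=i$ we have $u_i=z_i\rho$, $v_i=z_i^i\rho_i^i$ and $q_i=1+\omega$.

Let $\omega':=R_{ik}^i/\rho_i^i-1\ge0$ if $i$ is open at $x+1_i$, and $\omega':=0$ otherwise. Put $\Omega:=(1+\omega)v_i\omega'$. For $l\ne0$ we have $v_lq_l=z_lR_{il}R_{kl}\,\rho_i^l/\rho$. We divide the second identity in \eqref{eq:Zik} by $\rho$ and apply (R3) at $x+1_l$ for $l\ne i$. This gives
\begin{equation}\label{eq:slack}
(1+\omega)(Z^{ik}+\half)\ge\sum v_lq_l+\omega/2+\Omega .
\end{equation}

\emph{Step 3: comparing $u$ and $v$.} Let $\eta:=(u_i-v_i)/(\sigma+u_i)$. By \eqref{eq:E}, $u_i-v_i\ge z_i\rho-z_i^i=\sigma\alpha$. As $u_i\le z_i$, we get
\begin{equation}\label{eq:eta}
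(1-\eps)\alpha\le\eta\le\eps\le1/3 .
\end{equation}
For $l\notin\{0,i\}$,
\begin{equation}\label{eq:ratio}
\frac{v_l}{u_l}=\frac{R_{il}\,(\sigma+z_i^iR_{il}^i)}{\rho\,(\sigma+z_iR_{il})}.
\end{equation}
This expression is non-decreasing in $R_{il}\in[\rho,1]$ and in $R_{il}^i\in[\rho_i^i,1]$. It equals $(\sigma+v_i)/(\sigma+u_i)=1-\eta$ at the lower endpoints and $1$ at the upper endpoints. So we can write $u_l-v_l=\theta_l\eta u_l$ with $\theta_l\in[0,1]$. For $l=k$, we have $z_i^iR_{ik}^i=v_i(1+\omega')$ and $z_iR_{ik}\ge u_i$, so \eqref{eq:ratio} is at most $(1+\omega)(1-\eta+v_i\omega'/\sigma)$. Hence
\begin{equation}\label{eq:thetak}
(1-\theta_k)\eta\le\omega+4\Omega .
\end{equation}

\emph{Step 4: a covariance estimate.} Let $L$ be the set of open slots other than $i$ and $k$, and put
\[
m:=\sum_{l\in L}\theta_lu_l,\qquad m':=\sum_{l\in L}(1-\theta_l)u_l,\qquad N:=\tfrac14+m'+(1-\theta_k)u_k .
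\]
Then $U-N=\sigma+u_i+\theta_ku_k+m>0$ and $\sum(u_l-v_l)=\eta(U-N)$. Expanding both sides shows that
\[
\Gamma:=U\sum v_lq_l-\Big(\sum u_lq_l\Big)\Big(\sum v_l\Big)=\sum(1-q_l)\big[U(u_l-v_l)-u_l\eta(U-N)\big].
\]
The term $l=0$ vanishes. We bound the others from below.
\begin{itemize}
\item For $l=i$, we have $1-q_i=-\omega$, so the term is at least $-\omega Uu_i\ge-3\omega/32$.
\item For $l=k$, the term is $\eta u_k(1-q_k)[N-(1-\theta_k)U]$. By \eqref{eq:E}, $u_k(1-q_k)=z_kE_{kk}-\eps z_kE_{ik}$ lies in $[\alpha_k/4,1/8]$. By \eqref{eq:thetak}, the term is at least $\eta\alpha_kN/4-3(\omega+4\Omega)/32$.
\item For $l\in L$, the term is $\eta u_l(1-q_l)[\theta_lN-(1-\theta_l)(U-N)]$. Since $1-\alpha_k\le q_l\le1/(1-\eps\alpha)$, we have $-\eps\alpha/(1-\eps^2)\le1-q_l\le\alpha_k$. These terms therefore sum to at least $-\eta\alpha\eps Nm/(1-\eps^2)-\eta\alpha_km'(U-N)$.
\end{itemize}
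From $N\ge\frac14+m'$ and $U\le\frac34$ we obtain
\[
\frac N4-m'(U-N)\ge\frac1{16}-\frac{m'}4+m'^2\ge\frac{c_n}{16},
\]
where $c_n:=3/4$ for $n\ge3$, and $c_2:=1$ because $m'=0$ when $n=2$. Next, $N+m\le\half$ and $m\le(n-2)/(4n)$, so
\[
\frac{\eps Nm}{1-\eps^2}\le\frac{n+1}{n(n+2)}\cdot\frac{(n-2)(n+2)}{16n^2}=\frac{(n+1)(n-2)}{16n^3}.
\]
Finally, $\eta\alpha_k\ge\eta\alpha-\omega/3$ by \eqref{eq:basic} and \eqref{eq:eta}. Altogether,
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{\eta\alpha}{16}\Big[c_n-\frac{(n+1)(n-2)}{n^3}\Big]-\frac{5}{24}\,\omega-\frac38\,\Omega .
\end{equation}

\emph{Step 5: proof of \eqref{eq:key2}.} By Step 3, $\sum v_lq_l\le\sum u_lq_l\le B$. Using \eqref{eq:slack} and $G\ge\half$, and then \eqref{eq:gap}, \eqref{eq:eta} and \eqref{eq:Gamma}, we find
\begin{align*}
(1+\omega)G(Z^{ik}+\half)-(Z^k+\half)(Y+\half)&\ge\Gamma-(U-G)B+\frac\omega4+\frac\Omega2\\
&\ge\frac{\eta\alpha}{16}\Big[c_n-\frac{(n+1)(n-2)}{n^3}-\frac6{3n+1}\Big].
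\end{align*}
The last bracket equals $1/7$ for $n=2$ and $\frac34-\frac4{27}-\frac35=\frac1{540}$ for $n=3$. For $n\ge4$ it is at least $\frac34-\frac14-\frac6{13}>0$.
\end{proof}

\end{document}
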